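# Reinforcement Learning with a Terminator, without a Burn-In

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Termination Markov Decision Processes (TerMDPs), in which an observer ends the episode with a probability that is a logistic function of unknown accumulated costs. Suppose that every step is survived with probability at least $1/\kappa_+$. For $S$ states, $A$ actions and horizon $H$, we prove the regret bound $\tilde O(H^2\sqrt{\kappa_+SAK})$ for **every** number of episodes $K$, with no additive term. The usual logistic constant $\kappa$ enters only through logarithms. When termination probabilities are bounded away from one, a matching lower bound shows that the minimax regret is $\tilde\Theta(\min\{HK,H^2\sqrt{SAK}\})$ over the whole range of $K$. For general $\kappa_+$, the linear phase of the regret lasts $\tilde\Theta(\kappa_+SAH^2)$ episodes. A second tuning confines $\kappa_+$ to an additive term whose dependence on $\kappa_+$ and $H$ is optimal. These results are statistical: the algorithm does not run in polynomial time.

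## 1 Introduction

Reinforcement learning (RL) agents often work under a supervisor who can stop them. Tennenholtz et al. (2022) model this with the TerMDP, where hidden costs accumulate along the trajectory and determine the probability of being stopped. Their main theorem bounds the regret by

$$\tilde O\Big(\sqrt{\kappa S^2A^2H^{8.5}L^3K}\Big).\tag{1}$$

Here $L$ bounds the norm of the costs and $\kappa$ is the largest reciprocal slope of the logistic function. This bound beats the trivial bound $HK$ only after about $\kappa S^2A^2H^{6.5}L^3$ episodes. The authors ask how far the dependence on $\kappa$ can be reduced.

A full answer must identify both the optimal rate and the *burn-in*, the number of episodes after which that rate applies. In logistic models with $d$ parameters, sharp leading terms usually come with additive terms of order $\kappa d^2$ or more. In a TerMDP, $d=SAH$, and $\kappa$ is at least of order $H$ whenever episodes have a fair chance of being completed. We show that no additive term is needed unless termination can be nearly certain at some step.

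This paper makes three contributions. **(1)** We prove the bound $\tilde O(H^2\sqrt{\kappa_+SAK})$ for all $K$, where $\kappa_+\le\kappa$ measures saturation on the termination side only (Section 3). **(2)** We prove the bound $\tilde O(H^2\sqrt{SAK}+\kappa_+S^2A^2H^3)$ for the same algorithm with another batch size. **(3)** We prove the lower bound $\tilde\Omega(\min\{HK,\,H^2\sqrt{SAK}+\kappa_+SAH^3\})$ (Section 4).

The two upper bounds assume that the initial state is fixed or drawn i.i.d. For arbitrary initial states, which (1) allows, we obtain $\tilde O(\sqrt{\kappa_+S^2AH^4K})$.

## 2 Termination Markov Decision Process

A TerMDP has $S$ states, $A$ actions and horizon $H$. Each *triple* $i=(h,s,a)$ has a transition law $P_i$, a reward distribution on $[0,1]$ with mean $r_i$, and a cost $c_i\in\mathbb R$. All of these are unknown. The terminator's bias is absorbed into the costs of the first step.

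A *history* is any sequence $x=(s_1,a_1,\dots,s_h,a_h)$ with $1\le h\le H$. Its prefix of length $t$ is $x_t$, and $x_0=\emptyset$. We identify $x$ with the indicator vector of its triples in $\mathbb R^d$, where $d=SAH$. A function of triples, when applied to $x$, is evaluated at the last triple.

At history $x$ the agent collects its reward and is then terminated with probability

$$p(x)=\rho(x^\top c),\qquad \rho(z)=(1+e^{-z})^{-1}.$$

If it survives, it moves to the next state. Termination at step $H$ has no effect, so we let $\mathcal X$ be the set of histories of length less than $H$. A visit to $x\in\mathcal X$ reveals a label $y\in\{0,1\}$, which equals one upon termination.

Initial states are drawn independently from an unknown distribution. Policies may depend on the history, and

$$\mathrm{Reg}(K)=\sum_{k=1}^K V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k).$$

We use two constants $\kappa$ and $\kappa_+\ge2$ such that, for all histories,

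$$\dot\rho(x^\top c)\ge1/\kappa,\qquad 1-p(x)\ge1/\kappa_+ .$$

The first is the constant in (1), and it is known to the agent. We may always take $\kappa_+\le\kappa$. For example, if termination probabilities range over $[H^{-10},0.99]$, then $\kappa\approx H^{10}$ and $\kappa_+=100$.

**Notations.** The probability of surviving a history of length $h$ is $\sigma(x)=\prod_{t\le h}(1-p(x_t))$, with $\sigma(\emptyset)=1$. We write $\mathbb P^\pi$ and $\mathbb E^\pi$ for the law of the trajectory of $\pi$ *with the terminator switched off*. A real episode therefore visits $x$ with probability $\mu^\pi(x)=\mathbb P^\pi(x_h=x)\,\sigma(x_{h-1})$.

The letter $C$ denotes absolute constants. For a sufficiently large absolute constant $C_0$, set

$$\ell=\lceil C_0\log(SAHK\kappa/\delta)\rceil,\qquad\gamma=\ell^{-2}.$$

The notation $\tilde O$ hides powers of $\ell$. As in (1), these include powers of $\log\kappa$. A quantity is *negligible*, written $\mathsf{negl}$, if it is at most $\mathrm{poly}(S,A,H,K,\ell)\,e^{-\ell/C}$. We write $\|v\|_M^2=v^*Mv$. Finally, since $\dot\rho(z)\le e^{-|z|}$, the true cost lies in

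$$\mathcal C=\{c'\in\mathbb R^d:\ |x^\top c'|\le\log\kappa\text{ for all histories }x\}\subseteq[-2\log\kappa,\,2\log\kappa]^d.$$

## 3 An Optimistic Approach without a Burn-In

An optimistic planner searches over all policies, so it exploits the largest errors in its estimates. The usual uniform bounds on these errors cost extra factors of the dimension. We instead change the policy gradually and use fresh data for each update. It is then enough for the estimate at each fixed history to be nearly unbiased, with a variance that is small on average.

**Learning the Costs.** Logistic estimators have a second-order bias that can accumulate over the $d$ coordinates. We cancel the bias to all orders by giving each episode an independent complex weight $W=2e^{\mathrm i\phi}$, where $\phi$ has density $(1+\cos\phi)/(2\pi)$ on $[-\pi,\pi]$. This weight has $\mathbb EW=1$ and $\mathbb EW^m=0$ for all $m\ge2$. Hence every $F$ that is holomorphic near the disc of radius $2$ satisfies

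$$\mathbb E\,F(W)=F(0)+F'(0).\tag{2}$$

The procedure DebiasCost (Appendix D) uses these weights in a preconditioned gradient method. It returns an estimate $\hat c$ and an uncertainty function $\beta:\mathcal X\to[0,1]$. The value $\beta(x)=1$ means that no claim is made about $x$.

**Theorem 1 (Pointwise Cost Estimation).** *Fix a policy $\pi$ and an integer $n\in[\ell,K]$. DebiasCost uses $4\ell^8n$ episodes of $\pi$. Its output coincides, except with negligible probability, with a pair $(\hat c,\beta)$ of the following kind. There is a $\sigma$-field $\mathcal G$ that determines $\beta$ such that, outside a $\mathcal G$-event of negligible probability:*

1. *$\sum_{x\in\mathcal X}\mu^\pi(x)\,\dot\rho(x^\top c)\,\beta(x)\le\tilde O(d/n)$.*
2. *For each $x$ with $\beta(x)<1$, there is a random variable $e(x)\in[-\gamma,\gamma]$ that satisfies, conditionally on $\mathcal G$,*
$$\mathbb P\big(x^\top(\hat c-c)\ne e(x)\big)\le\mathsf{negl},\qquad|\mathbb Ee(x)|\le\mathsf{negl},\qquad\mathbb Ee(x)^2\le\gamma^2\beta(x)+\mathsf{negl}.$$

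### 3.1 Termination Soft Policy Optimization

The algorithm keeps a log of some of its episodes. From the log it computes an upper confidence bound $\bar r$ on the rewards and a crude lower confidence bound $\underline z(x)$ on $x^\top c$. Both are defined in Appendix A.

**Algorithm 1 (TermSPO).** The input is a batch size $n\ge\ell$, and $\pi_1$ is uniform. Round $j$ plays $\pi_j$ throughout.

1. Play $n$ episodes, add them to the log, and update $\bar r$ and $\underline z$. For each triple $i$ with $h<H$, let $N_i$ be the number of these episodes that visit and survive $i$. Set $\lambda_i=1/N_i$ if $N_i\ge\ell$, and $\lambda_i=1$ otherwise.
2. Run DebiasCost, and set
$$\tilde p(x)=\begin{cases}\rho(x^\top\hat c-2\gamma\beta(x))&\text{if }\beta(x)<1,\\ \rho(\underline z(x))&\text{if }\beta(x)=1,\end{cases}\qquad\tilde\sigma(x)=\prod_{t\le h}(1-\tilde p(x_t)).$$
3. Play $8n$ episodes. If $N_i\ge\ell$, let $\hat P_i$ be the empirical law of the first $N_i$ successors of $i$ in these episodes.
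4. For each history $x$ of length $h$, define
$$\tilde G(x)=\frac1{2H}\Big[\sum_{t\le h}\tilde\sigma(x_{t-1})\bar r(x_t)+(H-h)\tilde\sigma(x)\Big].$$
Set $Q=\tilde G$ at length $H$, and compute backwards
$$V(x,s)=\log\sum_a\pi_j(a\mid x,s)e^{Q(x,s,a)},\qquad Q(x)=\lambda(x)\tilde G(x)+(1-\lambda(x))\hat PV(x).$$
Here $\hat PV(x)=\sum_s\hat P_i(s)V(x,s)$, where $i$ is the last triple of $x$.
5. Set $\pi_{j+1}(a\mid x,s)=\pi_j(a\mid x,s)\,e^{Q(x,s,a)-V(x,s)}$.

If a step runs short of samples, the algorithm continues arbitrarily. This has negligible probability.

**Theorem 2 (Regret of TermSPO).** *For every $K$ and every $n\ge\ell$, with probability at least $1-\delta$,*

$$\mathrm{Reg}(K)\le\tilde O\Big(H^2n+\frac{SAH^2K}{n}+\kappa_+\min\Big\{\frac{SAH^2K}{n},\ S^2A^2H^3\Big\}\Big).\tag{3}$$

*In particular, the choices $n=\ell+\lceil\sqrt{\kappa_+SAK}\rceil$ and $n=\ell+\lceil\sqrt{SAK}\rceil$ give, respectively,*

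$$\mathrm{Reg}(K)\le\tilde O\big(H^2\sqrt{\kappa_+SAK}\big)\qquad\text{and}\qquad\mathrm{Reg}(K)\le\tilde O\big(H^2\sqrt{SAK}+\kappa_+S^2A^2H^3\big).$$

*If the initial states are chosen by an adaptive adversary, running one copy per initial state gives regret $\tilde O(\sqrt{\kappa_+S^2AH^4K})$.*

The proof is in Appendix C. The first tuned bound is smaller than (1) by a factor $\sqrt{(\kappa/\kappa_+)SAH^{4.5}L^3}$.

## 4 A Lower Bound

**Theorem 3 (Regret Lower Bound).** *Let $A\ge2$, $\kappa_+\ge2$ and $\Lambda=1+\log(\kappa_+/2)$. Suppose that $SA\ge C\Lambda$ and $H\ge C\Lambda^2\log(2S)$. For every $K$ and every algorithm, there is a TerMDP with a fixed initial state and constants $\kappa_+$ and $\kappa=11H\kappa_+^2$ on which*

$$\mathbb E\,\mathrm{Reg}(K)\ge\frac1C\min\Big\{HK,\ \frac{H^2\sqrt{SAK}}{\log(2S)}+\frac{\kappa_+SAH^3}{\Lambda^4\log^2(2S)}\Big\}.$$

The proof is in Appendix E. Under these size conditions, and for any $\kappa\ge11H\kappa_+^2$, Theorems 2 and 3 have three consequences.

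- If $\kappa_+$ is bounded, the minimax regret is $\tilde\Theta(\min\{HK,H^2\sqrt{SAK}\})$ for **all** $K\ge1$.
- For every $\kappa_+$, the number of episodes needed to bring the average regret below a small constant multiple of $H$ is $\tilde\Theta(\kappa_+SAH^2)$.
- For all $\kappa_+$ and $K$, the bounds differ by at most a factor $\tilde O(\min\{\sqrt{\kappa_+},SA\})$. They match when $K\le\kappa_+SAH^2$ and when $K\ge\kappa_+^2S^3A^3H^2$.

## 5 Related Work

**Termination and History-Dependent Dynamics.** The model and the bound (1) are due to Tennenholtz et al. (2022). Tennenholtz et al. (2023) study logistic dynamics with $M+1$ history-dependent contexts. In their normalization, they obtain $\tilde O(\sqrt{\kappa H^6M^{4.5}S^2A^2L^2K})$ with an intractable planner, and a larger bound with a tractable one. We know of no sharper published guarantee for TerMDPs.

**Global Feedback in RL.** Efroni et al. (2021) and Chatterji et al. (2021) study feedback given once per episode. For additive feedback, Zhang et al. (2025) obtain the asymptotically optimal rate $\tilde O(\sqrt{SAH^3K})$. For ordinary MDPs, Zhang et al. (2024) obtain that rate without a burn-in. Theorem 3 shows that termination costs a further factor $\sqrt H$.

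**Logistic Estimation.** Faury et al. (2020) and Abeille et al. (2021) move $\kappa$ to an additive term in logistic bandits. For finitely many arms, Bae and Lee (2026) use a pilot estimate and one correction step to obtain $\tilde O(\kappa\sqrt{dT}+\kappa^{2.5}d^{2.5})$. The idea of cancelling bias with complex noise comes from the measurement-error literature (Novick and Stefanski, 2002). Our removal of high-leverage histories is related to the core construction of Ruan et al. (2021).

**Policy Optimization.** Exponential weights over actions in MDPs go back to Even-Dar et al. (2009). Steps 4 and 5 are mirror descent with dilated entropy, as used on game trees by Kozuno et al. (2021). Mixing with $\tilde G$ is a form of implicit exploration (Neu, 2015). Taking sample sizes from a separate batch follows Li et al. (2024). For adversarial Markovian losses, Li and Tsuchiya (2026) obtain the optimal dependence on $S$, with a polynomial additive term.

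**Lower Bounds.** Our hard instances place a multi-task bandit (Cohen et al., 2017) before a single risky step. Dong et al. (2019) show that logistic saturation can hide the optimal action.

## 6 Discussion

**The Role of $\kappa$.** The two tails of the logistic function behave differently. Where termination is unlikely, costs are hard to estimate, but assuming survival loses little. Where termination is almost certain, the agent must wait for rare survivals to learn whether a safe route exists. Only the second tail has a polynomial price, and Theorem 3 shows that this price cannot be avoided.

**Limitations.** TermSPO stores a policy on the full history tree, so it takes exponential time, unlike the algorithm behind (1). The logarithmic factors have high degree and include $\log\kappa$. Adversarial initial states cost a factor $\sqrt S$. For large $\kappa_+$, we have not determined whether the additive term should be $\kappa_+SAH^3$, $\kappa_+S^2A^2H^3$, or something between.

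## Organization of the Appendix

Appendix A completes the notation. Appendices B and C derive Theorem 2 from Theorem 1. Appendix D proves Theorem 1, and Appendix E proves Theorem 3. Appendix F collects the elementary and standard facts used throughout.

## A Additional Theoretical Notations

For real $z,z'$, let $\mathsf h^2(z,z')=1-\sqrt{\rho(z)\rho(z')}-\sqrt{\rho(-z)\rho(-z')}$ be the squared Hellinger distance. We abbreviate $\mathsf h^2(x^\top c,x^\top c')$ to $\mathsf h^2(x;c')$.

**The log.** After $k$ logged episodes, let $n_i^k$ and $\hat r_i^k$ be the visit count and average reward of triple $i$, with $\hat r^k_i=0$ if $i$ is unvisited. Set

$$\bar r_i^k=1\wedge\min_{k'\le k}\Big(\hat r_i^{k'}+\sqrt{\ell/(n_i^{k'}\vee1)}\Big).$$

Let $\mathcal L^k(c')$ be the log-likelihood of the logged labels. Define

$$\mathcal C^k=\Big\{c'\in\mathcal C:\ \mathcal L^{k'}(c')\ge\max_{\mathcal C}\mathcal L^{k'}-d\ell\ \text{ for all }k'\le k\Big\},\qquad\underline z^k(x)=\min_{c'\in\mathcal C^k}x^\top c'.$$

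Thus $\bar r^k$ decreases and $\underline z^k$ increases with $k$. Round $j$ uses $k=jn$.

**Values.** For a full trajectory, let $G(x_H)=\frac1{2H}\sum_t\sigma(x_{t-1})r(x_t)\in[0,\frac12]$. Define $Q^\star=G$ at length $H$, and recursively

$$V^\star(x,s)=\max_aQ^\star(x,s,a),\qquad Q^\star(x)=PV^\star(x),$$

where $PV$ is defined like $\hat PV$. Then $V^\star(\emptyset,s)=V_1^*(s)/(2H)$.

Let $\bar V^\star$ be the mean of $V^\star(\emptyset,s_1)$ over the initial state, and let $\bar V_j$ be the corresponding mean of $V(\emptyset,s_1)$ in round $j$. The suboptimality in round $j$ is $\Delta_j=\bar V^\star-\mathbb E^{\pi_j}G$.

Every extension $x'$ of $x$ satisfies $\tilde G(x)-\tilde\sigma(x)\le\tilde G(x')\le\tilde G(x)$. By backward induction, $Q$ and $V$ take values in $[0,\frac12]$, and

$$\tilde G(x)-\tilde\sigma(x)\le V(x,s)\le\tilde G(x)\qquad(x\in\mathcal X).\tag{4}$$

## B Failure Events and Optimism

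We assume $n\le K$, since (3) is trivial otherwise. We complete the last round fictitiously, so there are $T\le2K/n$ rounds of $(9+4\ell^8)n$ episodes each. Let $q_i$ be the probability that $\pi_j$ visits and survives triple $i$.

We analyze a process with two modifications. First, step 2 returns the pair described in Theorem 1. Second, the transitions in step 3 are read from independent i.i.d. stacks, one per triple, and $\hat P_i$ always uses the first $N_i$ entries of its stack.

Let $\mathcal G_j$ be generated by the earlier rounds, step 1 of round $j$, and the $\sigma$-field of Theorem 1. The stacks are independent of $\mathcal G_j$ and $\hat c$. Let $\Omega_j\in\mathcal G_j$ be the event that the following hold.

- For all $k\le jn$ and all $i$, we have $0\le\bar r_i^k-r_i\le2\sqrt{\ell/(n_i^k\vee1)}$.
- For all $k\le jn$, we have $c\in\mathcal C^k$. Moreover, every $c'\in\mathcal C^k$ has $\sum\mathsf h^2(x;c')\le d\ell$, summed over the first $k$ logged episodes.
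- For all $i$, we have $nq_i/2-\ell\le N_i\le2nq_i+\ell/2$.
- The two conclusions of Theorem 1 hold.

**Lemma 1 (Good Event).** *Except with negligible probability, all $\Omega_j$ hold and the modified process produces the same policies as TermSPO. On $\Omega_j$, we have $q_i\lambda_i\le4\ell/n$ for all $i$.*

*Proof.* The four items follow from Hoeffding's inequality, Lemma 9, Chernoff's bound and Theorem 1, respectively.

If $N_i\ge\ell$, the third item gives $nq_i\ge\ell/4$ and $N_i\le4nq_i$. By Chernoff's bound, the $8n$ episodes of step 3 then contain $N_i$ successors of $i$, except with negligible probability. The last claim follows from $nq_i\le2(N_i+\ell)$. ∎

### B.1 Optimism

In Lemmas 2–4 we work on $\Omega_j$, and $\mathbb E$ denotes expectation given $\mathcal G_j$. Define the nonnegative error

$$\alpha(x)=\begin{cases}\dot\rho(x^\top c)\beta(x)&\text{if }\beta(x)<1,\\ p(x)-\tilde p(x)&\text{if }\beta(x)=1.\end{cases}$$

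**Lemma 2 (Survival Estimates).** *For $x\in\mathcal X$ of length $h$, the error $Z(x)=\tilde\sigma(x)-\sigma(x)$ satisfies*

$$\mathbb EZ(x)^2\le2\,\mathbb EZ(x)+\mathsf{negl},\qquad\mathbb EZ(x)\le2\sum_{t\le h}\sigma(x_{t-1})\alpha(x_t)+\mathsf{negl}.$$

*Proof.* We omit negligible terms. Let $I=\{t:\beta(x_t)<1\}$. Since $|Z|\le1$, we may replace $x_t^\top(\hat c-c)$ by $e(x_t)$ for $t\in I$. The logit error $u_t=e(x_t)-2\gamma\beta(x_t)$ then satisfies

$$|u_t|\le3\gamma,\qquad\mathbb Eu_t=-2\gamma\beta(x_t),\qquad\mathbb Eu_t^2\le5\gamma^2\beta(x_t).$$

Let $\sigma'=\prod_{t\in I}(1-p(x_t))\prod_{t\notin I}(1-\tilde p(x_t))$, which is $\mathcal G_j$-measurable. Telescoping gives

$$0\le\sigma'-\sigma(x)\le\sum_{t\notin I}\sigma(x_{t-1})\alpha(x_t).$$

Also, $\tilde\sigma(x)=\sigma'e^Y$, where

$$Y=-\sum_{t\in I}\int_0^{u_t}\rho(x_t^\top c+s)\,ds=-\sum_{t\in I}p(x_t)\big(u_t+O(u_t^2)\big).$$

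Put $\Pi=\sum_{t\in I}p(x_t)$ and $w=\sum_{t\in I}p(x_t)\beta(x_t)$. Then $|Y|\le4\gamma\Pi$ and $\sigma'\le e^{-\Pi}$. If $\Pi>\ell$, both survival probabilities are negligible and we are done.

Otherwise $|Y|\le1$ and $\mathbb EY=(2+O(\gamma))\gamma w$. Cauchy–Schwarz gives $\mathbb EY^2\le C\ell\gamma^2w$. Since $\ell\gamma=1/\ell$, we obtain

$$\gamma w\le\mathbb E(e^Y-1)\le3\gamma w,\qquad\mathbb E(e^Y-1)^2\le\gamma w.$$

Now write $Z=(\sigma'-\sigma)+\sigma'(e^Y-1)$. This gives $\mathbb EZ^2\le2(\sigma'-\sigma)+2\sigma'\gamma w\le2\mathbb EZ$. As $3\gamma w\le1$, it also gives $\mathbb EZ\le2(\sigma'-\sigma)+\sigma w$. Finally, $\sigma(x)p(x_t)\le\sigma(x_{t-1})\dot\rho(x_t^\top c)$ for each $t\le h$. ∎

On a full trajectory, write $\tilde G-G=\bar Z+R$, where

$$\bar Z=\frac1{2H}\sum_t\bar r(x_t)Z(x_{t-1}),\qquad R=\frac1{2H}\sum_t\sigma(x_{t-1})(\bar r-r)(x_t).$$

The term $R\in[0,\frac12]$ is $\mathcal G_j$-measurable. The coefficients in $\bar Z$ sum to at most $\frac12$, so Lemma 2 gives $\mathbb E\bar Z^2\le\mathbb E\bar Z+\mathsf{negl}$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get

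$$\mathbb Ee^{G-\tilde G}\le1+\mathsf{negl},\qquad\mathbb Ee^{\tilde G-G}\le1+CR+C\sum_{t<H}\sigma(x_{t-1})\alpha(x_t)+\mathsf{negl}.\tag{5}$$

**Lemma 3 (Optimism).** *Fix an optimal policy $\pi^*$, and let $D_j=\mathbb E^{\pi^*}\sum_{h\le H}\big(Q(x_h)-V(x_{h-1},s_h)\big)$. Then*

$$\mathbb E\exp(\bar V^\star-\bar V_j-D_j)\le1+\mathsf{negl}.$$

*Proof.* Regrouping the sum gives

$$\bar V^\star-\bar V_j-D_j=\mathbb E^{\pi^*}(G-\tilde G)(x_H)+\sum_{h<H}B_h,\qquad B_h=\mathbb E^{\pi^*}(PV-Q)(x_h).$$

Fix $x$ of length $h<H$. Condition also on $\hat c$ and on the stacks of steps after $h$. This fixes the function $f=\tilde G(x)-V(x,\cdot)$, which takes values in $[0,1]$ by (4). We have $(PV-Q)(x)=(1-\lambda)\hat Pf-Pf$.

If $\lambda=1$, this is nonpositive. If $\lambda=1/N$, put $t=\lambda(1-\lambda)$, so that $e^t-1\le t/(1-t)\le\lambda$. The conditional mean of $e^{(1-\lambda)\hat Pf}$ is

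$$(Pe^{tf})^N\le\exp\big(N(e^t-1)Pf\big)\le e^{Pf}.$$

By Jensen's inequality over $x_h$, the conditional mean of $e^{B_h}$ is at most one.

The variable $B_h$ depends only on $\hat c$ and the stacks of steps $h$ and later. We can therefore integrate out the stacks in the order $h=1,2,\dots,H-1$. Jensen's inequality and (5) handle the remaining term. ∎

## C Regret Analysis

Write $\mu_j=\mu^{\pi_j}$, and define the error of round $j$ by

$$\mathcal E_j=\underbrace{\frac1H\sum_x\mu_j(x)(\bar r-r)(x)}_{(a)}+\underbrace{\sum_iq_i\lambda_i}_{(b)}+\underbrace{\sum_{x\in\mathcal X}\mu_j(x)\alpha(x)}_{(c)}.$$

**Lemma 4 (Overestimation).** *$\mathbb E\exp(\bar V_j-\bar V^\star)\le\exp(-\Delta_j/2+C\mathcal E_j+\mathsf{negl})$.*

*Proof.* Let $\mathrm{gap}(x_h)=V^\star(x_{h-1},s_h)-Q^\star(x_h)\ge0$. Telescoping gives

$$\mathbb E^{\pi_j}\Big[G(x_H)+\sum_{t>h}\mathrm{gap}(x_t)\,\Big|\,x_h\Big]=Q^\star(x_h).\tag{6}$$

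First fix $\hat c$, and let $\mathbb E'$ average over the stacks. For $x$ of length $h$, define

$$f(x)=\mathbb E^{\pi_j}\Big[\exp\Big((\tilde G-G)(x_H)-\sum_{t>h}\mathrm{gap}(x_t)\Big)\Big|\,x\Big],$$

$$\psi(x)=\lambda(x)\tilde\sigma(x)+(1-\lambda(x))\,\mathbb E^{\pi_j}[\psi(x_{h+1})\mid x],$$

with $\psi=0$ at length $H$. We prove by backward induction that

$$\mathbb E'e^{Q(x)-Q^\star(x)}\le f(x)+4\psi(x).\tag{7}$$

At length $H$ this is an equality. For $h<H$, convexity gives

$$e^{Q-Q^\star}\le\lambda e^{\tilde G-Q^\star}+(1-\lambda)e^{\hat PV-Q^\star}.$$

For the first term, Jensen's inequality and (6) give $f\ge e^{\tilde G-\tilde\sigma-Q^\star}$. Since $f\le e^{1/2}$, it follows that $e^{\tilde G-Q^\star}\le f+3\tilde\sigma$.

For the second term, Hoeffding's lemma, (4) and Jensen's inequality give

$$\mathbb E'e^{\hat PV-Q^\star}\le e^{\lambda\tilde\sigma^2/8}\,\mathbb E'Pe^{V-V^\star}\le\mathbb E'Pe^{V-V^\star}+\lambda\tilde\sigma.$$

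By definition, $e^{V-V^\star}$ is the $\pi_j$-average of $e^{-\mathrm{gap}}e^{Q-Q^\star}$ over the next action. The induction hypothesis therefore gives $\mathbb E'Pe^{V-V^\star}\le f+4\,\mathbb E^{\pi_j}[\psi(x_{h+1})\mid x]$. Combining the two terms proves (7).

Let $\Gamma=\sum_h\mathrm{gap}(x_h)$. Apply (7) at the first step, use Jensen's inequality over $s_1$, and average over $\hat c$:

$$\mathbb Ee^{\bar V_j-\bar V^\star}\le\mathbb E^{\pi_j}\big[e^{-\Gamma}\,\mathbb Ee^{\tilde G-G}\big]+4\,\mathbb E^{\pi_j}\sum_{h<H}\lambda(x_h)\prod_{t<h}(1-\lambda(x_t))\,\mathbb E\tilde\sigma(x_h).$$

The weights in the last sum total at most one. By Lemma 2, the last term is at most $C\mathcal E_j+\mathsf{negl}$.

By (6), $\mathbb E^{\pi_j}\Gamma=\Delta_j$ and $\mathbb E^{\pi_j}[\sum_{t\ge h}\mathrm{gap}(x_t)\mid x_h]\le\frac12$. Hence $\mathbb E^{\pi_j}\Gamma^2\le\Delta_j$, and so $\mathbb E^{\pi_j}e^{-\Gamma}\le1-\Delta_j/2$. By (5), the first term is at most $1-\Delta_j/2+C\mathcal E_j+\mathsf{negl}$. ∎

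Call $x\in\mathcal X$ *underrated* after $k$ logged episodes if $x^\top c>\max\{0,\underline z^k(x)+1\}$. The set of underrated histories shrinks with $k$.

**Lemma 5 (Underrated Histories).** *On the good event, at most $\tilde O(\kappa_+d^2)$ logged episodes visit a history that is underrated when the episode starts.*

*Proof.* Choose one such history from each such episode, and list them as $x^{(1)},x^{(2)},\dots$. Let $U_m=I+\sum_{m'<m}x^{(m')}x^{(m')\top}$.

For each $m$, some $c'$ in the current confidence set has $x^{(m)\top}(c-c')>1$. Each earlier listed history has $\dot\rho(x^\top c)\ge1/(2\kappa_+)$. Lemma 8 and the Hellinger bound in $\Omega_j$ give $\|c-c'\|_{U_m}^2\le B$, where $B=C\kappa_+d\ell^3$.

Thus $\|x^{(m)}\|^2_{U_m^{-1}}\ge1/B$, and $\det U_{m+1}\ge(1+1/B)\det U_m$. The determinant never exceeds $(1+2KH)^d$, so the list has at most $2Bd\ell$ entries. ∎

**Proof of Theorem 2.** Step 5 of the algorithm gives

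$$\sum_jD_j=\mathbb E^{\pi^*}\sum_h\log\frac{\pi_{T+1}(a_h\mid x_{h-1},s_h)}{\pi_1(a_h\mid x_{h-1},s_h)}\le H\log A.$$

Lemmas 3 and 4 each define an exponential supermartingale, with increments set to zero outside $\Omega_j$. By Markov's inequality and Lemma 1, except with negligible probability,

$$\sum_j(\bar V^\star-\bar V_j-D_j)\le\ell,\qquad\sum_j(\bar V_j-\bar V^\star+\Delta_j/2-C\mathcal E_j)\le\ell.$$

Adding these gives $\sum_j\Delta_j\le C(H\log A+\ell+\sum_j\mathcal E_j)$. An episode in round $j$ has expected regret $2H\Delta_j$. Applying Lemma 10(a) to the random initial states, we get

$$\mathrm{Reg}(K)\le\tilde O\Big(H^2n+Hn\sum_j\mathcal E_j\Big).$$

It remains to bound the contribution of each term to $Hn\sum_j\mathcal E_j$.

**Term (a): Reward Concentration.** The bound $\bar r$ of round $j$ is at most the bound in force before each logged episode of that round. By Lemma 10(a), the contribution is at most $C\ell H$ plus twice the total reward width along the log. That total is at most

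$$C\sqrt\ell\,\sum_i\Big(1+\sqrt{n_i^{Tn}}\Big)=\tilde O(d+H\sqrt{SAK}).$$

This is dominated by the first two terms of (3).

**Term (b): Transition Concentration.** By Lemma 1, the contribution is at most $4\ell HdT=\tilde O(SAH^2K/n)$.

**Term (c): Termination Cost Concentration.** Since $p(x)\le\kappa_+\dot\rho(x^\top c)$, we always have $\alpha(x)\le\kappa_+\dot\rho(x^\top c)\beta(x)$. By Theorem 1, the contribution is $\tilde O(\kappa_+HdT)$.

For a second bound, suppose that $x$ is not underrated. Then $x^\top c\le0$ or $x^\top c-\underline z(x)\le1$. In both cases $\alpha(x)\le3\dot\rho(x^\top c)\beta(x)$, so these histories contribute $\tilde O(HdT)$.

The sum of $\mu_j(x)p(x)$ over underrated histories is at most the probability that $\pi_j$ visits one. By monotonicity and Lemmas 5 and 10(a), these histories contribute $\tilde O(\kappa_+Hd^2)$. This proves (3), and the negligible failure probability is below $\delta$ by the choice of $C_0$.

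**Adversarial initial states.** The same proof, with a union bound, gives (3) simultaneously for every number of episodes $K'\le K$, with $\ell$ unchanged. Run one copy of the algorithm for each initial state. However the adversary divides the episodes among the copies, the total regret is $\tilde O(SH^2n+\kappa_+SAH^2K/n)$. Take $n=\ell+\lceil\sqrt{\kappa_+AK}\rceil$. ∎

## D Cost Concentration

### D.1 Optimization Procedure

In this appendix $j$ indexes the levels of DebiasCost. Set $J=\ell^4$, $\varepsilon=\ell^{-4}$ and $\xi=\ell^{-6}$. The step size is $\eta_j=0$ for $j\le\ell$ and $\eta_j=1/\ell$ afterwards. Let $[u]$ be the radial projection of $u\in\mathbb C$ onto the closed unit disc. We view an episode $\tau$ as its set of labelled histories $(x,y)$.

**Pilot.** Compute a maximum likelihood estimate $c^0\in\mathcal C$ from $n$ episodes. Set

$$p^0(x)=\rho(x^\top c^0),\qquad X_1=\Big\{x\in\mathcal X:\sum_tp^0(x_t)\le\ell\Big\},\qquad M_0=nH^2\xi^{-2}I.$$

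**Runs.** Given $(X_j,M_j)_{j\le m}$, define

$$g_j(v;\tau)=\eta_jM_j^{-1}\sum_{(x,y)\in\tau,\ x\in X_j}x\,\big(y-\rho(x^\top c^0+[x^\top v])\big).$$

A *run of depth $m$* starts at $\hat v_0=0\in\mathbb C^d$. For $j=1,\dots,m$, it draws a $\mathrm{Poisson}(n)$ number of new episodes, with independent weights $W_\tau$ as in (2), and sets

$$\hat v_j=\hat v_{j-1}+\sum_\tau W_\tau\,g_j(\hat v_{j-1};\tau).$$

**Levels.** For $j=1,\dots,J$, do the following.

1. Using $n$ new episodes, set
$$M_j=2\varepsilon M_{j-1}+\sum_\tau\sum_{(x,y)\in\tau,\ x\in X_j}|y-p^0(x)|\,xx^\top.$$
2. Perform a new run of depth $j$, with output $\hat v$. Set
$$X_{j+1}=\{x\in X_j:\ \|x\|_{M_j^{-1}}\le\xi,\ |x^\top\hat v|\le\tfrac12\}.$$

**Output.** With $\hat v$ from the last run, return

$$\hat c=c^0+\mathrm{Re}\,\hat v,\qquad\beta(x)=\min\{1,\ \|x\|^2_{M_J^{-1}}/\xi^2\}.$$

Except with negligible probability, every Poisson count is at most $2n$. The budget of $4J^2n$ episodes then suffices, and unused episodes are discarded.

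**Reduction to a small support.** For the analysis only, draw a pool of $\lceil e^\ell\rceil$ independent trajectories from $\mathbb P^\pi$ after the pilot. Serve each later request for an episode by choosing a uniform member of the pool and running the terminator on it afresh. Except with negligible probability no member is chosen twice, and in that case the served episodes have the original law. We may therefore analyze this version.

From now on we condition on the pool and write $\mu$ for its visit probabilities. At most $H\lceil e^\ell\rceil$ histories have $\mu(x)>0$. We call them *supported*. Labels still have mean $p(x)$. Define

$$\theta=c-c^0,\qquad\omega(x)=\mathbb E\big[|y-p^0(x)|\mid x\big],\qquad\Sigma_j=n\sum_{x\in X_j}\mu(x)\omega(x)xx^\top.$$

In the notation of Lemma 8, $\omega(x)=\omega(x^\top c,x^\top c^0)$. By construction,

$$\|x\|_{M_{j-1}^{-1}}\le\xi\ \text{ on }X_j,\qquad\sum_{(x,y)\in\tau,\ x\in X_1}|y-p^0(x)|\le\ell+1.\tag{8}$$

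### D.2 Global Cost Concentration

**Lemma 6 (Pilot).** *Except with negligible probability, $\|\theta\|_{\Sigma_1}^2\le\tilde O(d)$ and $\sum_{x\in\mathcal X\setminus X_1}\mu(x)p(x)\le\tilde O(d/n)$.*

*Proof.* Let $f_{c'}(\tau)=\min\{2\ell,\sum_{x\in\tau}\mathsf h^2(x;c')\}$. By Lemma 9, the values of $f_{c^0}$ on the pilot episodes sum to at most $d\ell$. Lemma 10(a), with a union bound over the net of Lemma 9, gives $\mathbb Ef_{c^0}\le Cd\ell^2/n$ for a new episode. By Hoeffding's inequality, the same bound holds for an episode served from the pool.

Except with probability $e^{-\ell/4}$, an episode has $\sum_{x\in\tau}p(x)\le\ell/4+1$. Consider such an episode, and note that

$$p^0/4-p/2\le\mathsf h^2\le p+p^0.$$

The upper bound gives $\sum_{x\in\tau\cap X_1}\mathsf h^2\le2\ell$, so this sum is at most $f_{c^0}(\tau)$. Lemma 8(b) then proves the first claim.

The lower bound gives $f_{c^0}(\tau)\ge1$ if the episode leaves $X_1$. The sum in the second claim is at most the probability of leaving $X_1$, which proves that claim. ∎

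### D.3 From Global to Pointwise Cost Concentration

Define the mean update and its noiseless iterates by

$$\Phi_j(v)=v+n\,\mathbb E_\tau g_j(v;\tau),\qquad v_0=0,\qquad v_j=\Phi_j(v_{j-1})\in\mathbb R^d.$$

Call level $j$ *valid* if

$$\Sigma_j+\varepsilon M_{j-1}\preceq M_j\preceq\Sigma_j+3\varepsilon M_{j-1},\qquad|x^\top v_{j-1}|\le\tfrac34\ \text{ for all supported }x\in X_j.$$

We have $\Sigma_1\preceq M_0$, and the matrices $\Sigma_j$ decrease. So if the levels before $j$ are valid, then $\Sigma_j\preceq M_{j-1}$. If level $j$ is also valid, then $M_j\preceq(1+3\varepsilon)M_{j-1}$.

**Lemma 7 (One Run).** *Fix valid levels $1,\dots,m$. Except with negligible probability, a new run of depth $m$ outputs $v_m+\zeta$, where $\mathbb E\zeta=0$ and, for every $x\in\mathbb R^d$,*

$$\mathbb E|x^\top\zeta|^2\le C\ell^3\|x\|^2_{M_m^{-1}}.$$

*If $\|x\|_{M_m^{-1}}\le\xi$, then also $\mathbb P(|x^\top\zeta|>\gamma/2)\le e^{-\ell^3}$.*

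*Proof.* **Step 1: one episode has a small effect.** By Lemma 8(c), $|y-\rho(x^\top c^0+[u])|\le4|y-p^0(x)|$ for every $u$. Combine this with (8), the bound $M_j\succeq\Sigma_j+\varepsilon M_{j-1}$, and Cauchy–Schwarz. For all $v,a\in\mathbb C^d$, we get

$$\|g_j(v;\tau)\|_{M_j}\le C\xi/\sqrt\varepsilon=C\ell^{-4},\qquad n\,\mathbb E_\tau|a^*g_j(v;\tau)|^2\le\frac C\ell\|a\|^2_{M_j^{-1}}.\tag{9}$$

**Step 2: the mean update is nonexpansive.** The map $\Phi_j$ is holomorphic on the convex open set

$$U_j=\{v\in\mathbb C^d:\ |x^\top v|<1\text{ for all supported }x\in X_j\}.$$

Use coordinates in which $M_j=I$. The derivative of $\Phi_j$ is $I-\eta_jB$, where

$$B=n\sum_{x\in X_j}\mu(x)\,\dot\rho(x^\top c^0+x^\top v)\,xx^\top.$$

Let $\bar B$ be the same sum with $|\dot\rho|$ in place of $\dot\rho$. Lemma 8 gives $\bar B\preceq3I$. Since $\cos1>\frac12$, it also gives $\mathrm{Re}\,w^*Bw\ge\frac12w^*\bar Bw$. Cauchy–Schwarz gives $\|Bw\|^2\le3w^*\bar Bw$. Therefore $\|I-\eta_jB\|\le1$, and $\Phi_j$ is $1$-Lipschitz on $U_j$ in the $M_j$-norm.

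**Step 3: the forecasts are martingales.** Let the episodes of step $j$ arrive as a Poisson process of rate $n$ on $(j-1,j]$. For $t$ in this interval, set

$$F_t^j=\hat v_{j-1}+\sum_{\tau\text{ arriving in }(j-1,t]}W_\tau g_j(\hat v_{j-1};\tau)+(j-t)\,n\,\mathbb E_\tau g_j(\hat v_{j-1};\tau).$$

For $j\le i\le m$, let $\Psi_i=\Phi_i\circ\dots\circ\Phi_{j+1}$, with $\Psi_j$ the identity, and set $F_t^i=\Psi_i(F_t^j)$. For $i<j$, set $F_t^i=\hat v_i$. Each process $F^i$ starts at $v_i$, ends at $\hat v_i$, and jumps only at arrivals.

Let $\nu$ be the first time at which $|x^\top(F_t^i-v_i)|\ge\frac18$ for some $i<m$ and some supported $x\in X_{i+1}$.

Before $\nu$, each $\Psi_i$ is holomorphic on the unit $M_j$-ball around $F^j_t$. On this ball its Lipschitz constant into the $M_i$-norm is at most $(1+3\varepsilon)^{(i-j)/2}\le5$. To see this, induct on $i$. By (8) and validity, every point $v$ in the image of the ball under $\Psi_i$ satisfies

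$$|x^\top v|\le\tfrac34+\tfrac18+5\xi<1\quad\text{for all supported }x\in X_{i+1}.$$

The image thus lies in $U_{i+1}$, where Step 2 applies.

An arrival changes $F^i$ by $\chi_i=\Psi_i(F^j_{t-}+Wg_j)-\Psi_i(F^j_{t-})$. By (2) and (9),

$$\mathbb E_W\chi_i=D\Psi_i(F_{t-}^j)\,g_j.$$

Between arrivals, $F^i$ moves with velocity $-nD\Psi_i(F^j_t)\,\mathbb E_\tau g_j$. This exactly compensates the jumps. Hence $F^i_{t\wedge\nu}$ is a martingale, and its jumps satisfy $\|\chi_i\|_{M_i}\le1$.

**Step 4: the variance.** At a fixed time before $\nu$, let

$$\Gamma_i^2=\sup\{n\,\mathbb E_{\tau,W}|a^*\chi_i|^2:\ \|a\|_{M_i^{-1}}\le1\}.$$

By (9), $\Gamma_j^2\le C/\ell$. For $i>j$, write $\chi_i=D\Phi_i(F^{i-1}_{t-})\chi_{i-1}+R_i$. Taylor's theorem and Lemma 8 give

$$|a^*R_i|\le Cn\sum_{x\in X_i}\mu\omega\,|a^*M_i^{-1}x|\,|x^\top\chi_{i-1}|^2.$$

By Cauchy–Schwarz,

$$|a^*R_i|^2\le C\|\chi_{i-1}\|^2_{\Sigma_i}\cdot n\sum_{x\in X_i}\mu\omega\,|a^*M_i^{-1}x|^2\,|x^\top\chi_{i-1}|^2.$$

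Here $\|\chi_{i-1}\|_{\Sigma_i}\le1$. By (8), $n\mathbb E|x^\top\chi_{i-1}|^2\le\xi^2\Gamma_{i-1}^2$ for $x\in X_i$. Since $\Sigma_i\preceq M_i$, it follows that $n\mathbb E|a^*R_i|^2\le C\xi^2\Gamma_{i-1}^2$. Bounding the linear term by Step 2, we obtain

$$\Gamma_i\le(\sqrt{1+3\varepsilon}+C\xi)\,\Gamma_{i-1}.$$

As $J(\varepsilon+\xi)\le2$, every $\Gamma_i^2$ is at most $C/\ell$.

**Step 5: conclusion.** The martingale $x^\top(F^i_{t\wedge\nu}-v_i)$ has jumps of size at most $\|x\|_{M_i^{-1}}$. Its predictable variation is at most $(CJ/\ell)\|x\|^2_{M_i^{-1}}=C\ell^3\|x\|^2_{M_i^{-1}}$.

Suppose that $\|x\|_{M_i^{-1}}\le\xi$, and apply Lemma 10(b) to the real and imaginary parts. The martingale ever exceeds $\gamma/2=\ell^4\xi/2$ in modulus with probability at most $4e^{-\ell^4/C}\le e^{-\ell^3}$.

A union bound over $i$ and the supported histories shows that $\mathbb P(\nu\le m)$ is negligible. Take $\zeta=F^m_{m\wedge\nu}-v_m$. ∎

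**Proof of Theorem 1.** Let $\mathcal G$ be generated by the pool and everything preceding the last run. We discard events of negligible probability.

*All levels are valid.* Suppose that the levels before $j$ are valid, and use coordinates in which $M_{j-1}=I$. By (8), each episode adds to $M_j$ a matrix of norm at most $(\ell+1)\xi^2$. The sum of these matrices has mean $\Sigma_j\preceq I$. By Lemma 10(c), it is within $\varepsilon$ of its mean. This gives the first validity condition.

The second condition is trivial for $j=1$. For $j>1$, apply Lemma 7 to the run of depth $j-1$. With a union bound, its output satisfies

$$|x^\top(\hat v-v_{j-1})|\le\gamma/2\quad\text{for all supported }x\text{ with }\|x\|_{M_{j-1}^{-1}}\le\xi.\tag{10}$$

The definition of $X_j$ now gives the second condition.

*The noiseless iterates converge.* For $j\le\ell$, we have $v_j=0$ and $\|\theta\|^2_{M_j}\le\|\theta\|^2_{\Sigma_1}+3\varepsilon\|\theta\|^2_{M_{j-1}}$. By Lemma 6, $\|\theta\|_{M_\ell}^2\le\tilde O(d)$.

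For $j>\ell$, put $w=v_{j-1}-\theta$. Then $v_j-\theta=(I-\eta_jM_j^{-1}B)w$, where $B=n\sum_{x\in X_j}\mu(x)s(x)xx^\top$. Here $s(x)$ is the secant slope of $\rho$ between $x^\top c$ and $x^\top(c^0+v_{j-1})$.

Lemma 8(a) and validity give $\omega/(C\log\kappa)\le s\le2\omega$. By the choice of $C_0$, this implies $(2/\ell)\Sigma_j\preceq B\preceq2M_j$. Hence

$$\begin{aligned}\|v_j-\theta\|^2_{M_j}&\le\|w\|^2_{M_j}-\eta_j\|w\|^2_B\\&\le(1-2\ell^{-2})\|w\|^2_{\Sigma_j}+3\varepsilon\|w\|^2_{M_{j-1}}\le(1-\ell^{-2})\|w\|^2_{M_{j-1}}.\end{aligned}$$

So $\|v_J-\theta\|_{M_J}$ is negligible, and $\|v_j\|^2_{\Sigma_j}\le\tilde O(d)$ for every $j$.

*Part 1.* Let $j<J$. By (10), a supported history in $X_j\setminus X_{j+1}$ has $\|x\|_{M_j^{-1}}>\xi$ or $|x^\top v_j|>\frac14$. Therefore

$$n\sum_{X_j\setminus X_{j+1}}\mu\omega\le\xi^{-2}\,\mathrm{tr}(M_j^{-1}\Sigma_j)+16\|v_j\|^2_{\Sigma_j}\le\tilde O(d).$$

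Similarly, $n\sum_{X_J}\mu\omega\beta\le d/\xi^2$. We also have $\dot\rho(x^\top c)\le\min\{p(x),\omega(x)\}$. Summing over the levels, and using Lemma 6 outside $X_1$, proves Part 1 with $\mu$ in place of $\mu^\pi$.

That sum is the pool average of the trajectory function $\sum_{h<H}\sigma(x_{h-1})\dot\rho(x_h^\top c)\beta(x_h)\in[0,1]$. The function $\beta$ is independent of the pool members that were never served, and these form all but a negligible fraction of the pool. Hoeffding's inequality transfers the bound to $\mu^\pi$.

*Part 2.* Let $\beta(x)<1$, and apply Lemma 7 to the last run. Except with negligible probability,

$$x^\top(\hat c-c)=x^\top(v_J-\theta)+\mathrm{Re}\,x^\top\zeta.$$

Let $e(x)$ be the right side clipped to $[-\gamma,\gamma]$. The first term is negligible. The second has mean zero and variance at most $C\ell^3\xi^2\beta(x)\le\gamma^2\beta(x)$. Clipping occurs with probability at most $e^{-\ell^3}$, so by Cauchy–Schwarz it changes the mean negligibly. ∎

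## E Lower Bound Analysis

**The instances.** Let $N=SA$, $D=\lceil\log_2S\rceil+1$ and $m=\lfloor(H/2-1)/D\rfloor$. The size conditions give $m\ge\Lambda^2$.

An episode starts with $m$ stages of $D$ steps. In each stage, the first $D-1$ actions lead deterministically to any desired state. That state and the last action form one of $N$ *options*. The agent then returns to a common state.

A hidden vector $\theta\in[N]^m$ marks one correct option per stage. A correct option costs zero, and a wrong one costs $\varepsilon\le\Lambda/m$. Step $mD+1$ is the *gate*. The reward is one at every later step and zero otherwise.

Add costs that depend only on the step, chosen so that after $w$ wrong options the accumulated cost is

$$\varepsilon w-1\ \text{ at the gate},\qquad\varepsilon w-1-\log(H\kappa_+^2)\ \text{ at all other steps}.$$

All accumulated costs lie in $[-1-\log(H\kappa_+^2),\ \log(\kappa_+/2)]$, which gives the stated constants. Away from the gate, the termination probabilities of an episode sum to at most $1/(2\kappa_+)$.

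The value of a path with $w$ wrong options is $\rho(1-\varepsilon w)$ times a nonincreasing function of $w$. That function is at least $3H/8$ at $w=0$. So the optimal value is at least $H/4$, and such a path loses at least $H\min\{1,\varepsilon w\}/C$.

Observations before termination are deterministic. We may therefore assume that the agent chooses all $m$ options at the start of the episode.

**An information bound.** An episode *passes* if it survives the gate. Stop the interaction after $K$ episodes or after the $n_0$-th pass, whichever comes first. Let $\hat\theta$ be any randomized function of the stopped record.

Fix a stage $i$ and the other coordinates of $\theta$. Let $\mathbb P_0$ be the law of the record when every option of stage $i$ is wrong. Its logits differ from those of $\mathbb P_\theta$ only in episodes that choose $\theta_i$, and then by at most $\varepsilon\le1$. A step with logit $z$ contributes at most $2\varepsilon^2\dot\rho(z)$ to the divergence.

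At the gate, $\dot\rho$ is at most the probability of surviving. At other steps, it is at most the probability of termination. The chain rule gives

$$\sum_{\theta_i\in[N]}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)\le2\varepsilon^2(n_0+K/\kappa_+).$$

Draw $\theta$ uniformly. By Pinsker's and Jensen's inequalities,

$$\mathbb E\,\frac{|\{i:\hat\theta_i=\theta_i\}|}{m}\le\frac1N+\varepsilon\sqrt{\frac{n_0+K/\kappa_+}{N}}.\tag{11}$$

**The square-root term.** Take $n_0=K$ and $\varepsilon=\min\{1/m,\sqrt{N/(32K)}\}$. Apply (11) to the options of each episode. On average at least half of them are wrong, so

$$\mathbb E\,\mathrm{Reg}(K)\ge\min\{HK,\ Hm\sqrt{NK}\}/C.\tag{12}$$

**The additive term.** For a large absolute constant $C_1$, take

$$\varepsilon=\Lambda/m,\qquad n_0=\lfloor Nm^2/(C_1\Lambda^4)\rfloor\ge1,\qquad K_0=\kappa_+n_0/C_1.$$

Suppose first that $K\le K_0$. Since $N\ge C\Lambda$, the right side of (11) is at most $1/(64\Lambda)$. If $n_0$ passes occur, let $\hat\theta$ be the options of one of them, chosen uniformly. Otherwise choose $\hat\theta$ arbitrarily.

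Call a path *poor* if it has fewer than $m/\Lambda$ correct options. By Markov's inequality, $\hat\theta$ fails to be poor with probability at most $1/64$.

A poor path passes with probability at most $e^{2-\Lambda}=2e/\kappa_+$. So the probability that $n_0$ passes occur and $\hat\theta$ is poor is at most $2eK/(\kappa_+n_0)\le1/64$.

Hence $n_0$ passes occur with probability at most $1/32$, and the expected total reward is at most $H(n_0+K/32)$. If $K\ge32n_0$, the expected regret is at least $HK/8$. If $K<32n_0$, then $K\le Nm^2$, and (12) already gives $HK/C$.

Regret is nondecreasing in $K$, so we obtain the lower bound $H\min\{K,K_0\}/C$ for every $K$. Taking the larger of this and (12), and using $m\ge H/(C\log(2S))$, proves Theorem 3. ∎

## F Useful Lemmas

**Lemma 8 (Logistic Function).** *For real $z,z'$, let $\omega(z,z')=\rho(z)\rho(-z')+\rho(-z)\rho(z')$.*

*(a) We have $\max\{\dot\rho(z),\dot\rho(z')\}\le\omega$ and $\rho(z)-\rho(z')=\omega\tanh\frac{z-z'}2$. Shifting $z'$ by a real $u$ changes $\omega$ by a factor between $e^{-|u|}$ and $e^{|u|}$.*

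*(b) If $|z|,|z'|\le\ell$, then $\omega\,(z-z')^2\le C\ell^2\,\mathsf h^2(z,z')$.*

*(c) For complex $|u|\le1$, we have $|\ddot\rho(z+u)|\le|\dot\rho(z+u)|$, and $\dot\rho(z+u)=\dot\rho(z)e^w$ for some $|w|\le1$.*

*Proof.* Put $p=\rho(z)$ and $q=\rho(z')$.

For (a), $\omega$ is an average of $p$ and $1-p$, and also of $q$ and $1-q$. Its two summands have difference $p-q$ and ratio $e^{z-z'}$. Also, $\log\rho$ is $1$-Lipschitz.

For (b), note that $(p+q)(2-p-q)=\omega+\dot\rho(z)+\dot\rho(z')\le3\omega$. Hence

$$\mathsf h^2\ge\frac{(p-q)^2}{2(p+q)(2-p-q)}\ge\frac\omega6\tanh^2\frac{z-z'}2.$$

For (c), $\ddot\rho/\dot\rho=-\tanh(\cdot/2)$ has modulus at most one on the strip $|\mathrm{Im}|\le\pi/2$. ∎

**Lemma 9 (Likelihood).** *Consider at most $2KH$ adaptively collected labelled histories, with log-likelihood $\mathcal L$. Except with negligible probability, at all times and for all $c'\in\mathcal C$,*

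$$2\sum\mathsf h^2(x;c')\le\mathcal L(c)-\mathcal L(c')+d\ell.$$

*Proof.* This is the standard square-root likelihood argument. For fixed $c'$, the process $\exp\big(\frac12(\mathcal L(c')-\mathcal L(c))+\sum\mathsf h^2(x;c')\big)$ is a supermartingale.

The set $\mathcal C$ has a sup-norm net of mesh $1/(8KH^2)$ and size at most $e^{d\ell/8}$. Apply Ville's inequality at level $e^{d\ell/4}$ to each point of the net. Every summand is $1$-Lipschitz in the logit, so rounding to the net changes the inequality by at most one. ∎

**Lemma 10 (Standard Concentration Inequalities).**

*(a) Let $Z_k\in[0,B]$ be adapted. With probability at least $1-e^{-s}$, we have $\sum_k\mathbb E[Z_k\mid\mathcal F_{k-1}]\le2\sum_kZ_k+2Bs$. This follows from $e^{-u}\le1-u/2$ on $[0,1]$ and Markov's inequality.*

*(b) (van de Geer, 1995.) Let $Y_t$ be a real càdlàg martingale starting at zero, with jumps of size at most $B$ and predictable variation at most $v$. Then $\mathbb P(\sup_t|Y_t|\ge s)\le2\exp\big(-s^2/(2v+2Bs)\big)$.*

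*(c) (Tropp, 2012.) Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $B$, whose mean is at most $I$. For $\varepsilon\le1$, the sum differs from its mean by more than $\varepsilon$ in operator norm with probability at most $2d\exp(-\varepsilon^2/(3B))$.*
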